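\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cs}{C_{\rm sym}}
\title{On the Capacity of Many-User Symmetric Gaussian Interference Channels with Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider the real symmetric $K$-user Gaussian interference channel with cross gain $a$ and power $P$, where each transmitter has noiseless feedback from its own receiver. We determine the symmetric capacity, up to a term that vanishes as $K\to\infty$, in two regimes. First, if $Ka$ tends to a limit in $[-2,0]$, the capacity is $\frac12\log\big(1+2P/(1+\sqrt{1+4Ka^2P})\big)+o(1)$, uniformly in $P$. A linear code of the Truong--Yamamoto type attains this rate. Second, if $Ka^2$ and $|1-a|$ are bounded away from zero, the capacity is $\frac12\log(1+(1-a)^2P)+o(1)$ if and only if $(1-a)^4P=o(K^2a^2)$. Below this threshold, a nonlinear version of the same code achieves the per-user rate of fully cooperating transmitters and fully cooperating receivers. We also obtain the exact many-user limit of the capacity for every fixed $a$ and $P$. The converses rest on two outer bounds for arbitrary feedback codes, derived from the entropy power inequality and from the sharp Young inequality.
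\end{abstract}

\begin{IEEEkeywords}
Gaussian Interference Channel, Feedback, Many-User Capacity, Time-Varying Code, Dependence Balance.
\end{IEEEkeywords}

\section{Introduction}
Few exact results are available for Gaussian interference channels with feedback. For two users, Kramer [3] gave a linear code and showed that it is optimal on one curve of channel parameters [4]. Suh and Tse [5] found the symmetric capacity within one bit per complex symbol. Truong and Yamamoto [1] improved Kramer's code by letting the feedback coefficient differ from its minimum mean square error value, and they suggested that codes of this kind can be optimal.

Much less is known for $K$ users. Mohajer, Tandon, and Poor [6] found the generalized degrees of freedom of the symmetric channel by lattice coding, with a per-user gap that grows linearly in $K$. Truong and Yamamoto [2] extended their code to many users and attained the same degrees of freedom without lattices. These results do not determine the capacity of a large network, and they do not show whether the linear code approaches it.

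In this paper, we prove bounds whose per-user gap tends to zero as $K\to\infty$ in two regimes. Let $\Cs$ be the symmetric capacity, $a$ the cross gain, and $P$ the power.

\emph{Weak coupling (Corollary 1).} If $Ka\to\kappa\in[-2,0]$, then uniformly in $P>0$,
\begin{equation}\label{main1}
\Cs=\frac12\log\Big(1+\frac{2P}{1+\sqrt{1+4Ka^2P}}\Big)+o(1).
\end{equation}
This includes all $a=o(1/K)$ of either sign. The total interference-to-noise ratio $(K-1)a^2P$ is unrestricted. The recursion of [1], [2] attains \eqref{main1}, so here it is asymptotically optimal among all feedback codes.

\emph{Strong coupling (Corollary 2).} If $Ka^2$ and $|1-a|$ are bounded away from zero, then
\begin{equation}\label{main2}
\Cs=\tfrac12\log\big(1+(1-a)^2P\big)+o(1)
\end{equation}
holds if and only if $(1-a)^4P=o(K^2a^2)$. In that range, \eqref{main2} is also the per-user capacity when all transmitters cooperate and all receivers cooperate.

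Moreover, \eqref{main2} holds for every fixed pair $(a,P)$ (Corollary 3). For fixed $a\ne0$, the capacity without feedback is at most $\frac14\log P+O(1)$, by the two-user bound in [5]. Thus, for fixed $a\notin\{0,1\}$ and $1\ll P\ll K^2$, local feedback asymptotically at least doubles the capacity.

We do not determine the exact capacity for fixed $K$, nor its value above the threshold in the second regime.

Several ingredients come from earlier work. The linear code is the recursion of [1], [2], which descends from [7], with the Fourier modulation of [3]. Its analysis follows the eigenvalue recursion in [2]. The nonlinear code uses ideas from modulo feedback coding [8], analog codes based on expanding maps [9], dithering [10], and estimation from superimposed transmissions [11]. The first outer bound combines a parallel-channel genie in the sense of Hekstra and Willems [12] with an entropy power argument as in [13]. The second uses the sharp Young inequality [14], [15] in its entropy form [16].

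\section{Channel Model}
There are $K\ge2$ transmitter--receiver pairs. At time $t$, receiver $k$ observes
\[
Y_{k,t}=X^{\circ}_{k,t}+a\sum_{j\ne k}X^{\circ}_{j,t}+Z_{k,t},
\]
where the $Z_{k,t}$ are independent $\mathcal N(0,1)$ variables. The messages $W_1,\dots,W_K$ are independent and uniform on sets of size $\lceil2^{nR}\rceil$. The input $X^\circ_{k,t}$ is a function of $(W_k,Y_k^{t-1})$, and $\sum_{t\le n}\E (X^\circ_{k,t})^2\le nP$. Receiver $k$ estimates $W_k$ from $Y_k^n$. The \emph{symmetric capacity} $\Cs$ is the supremum of the rates $R$ at which all error probabilities can tend to zero as $n\to\infty$. This limit is always taken before any limit in $K$.

Unless stated otherwise, $a\ne1$. Put
\[
X_{k,t}=(1-a)X^\circ_{k,t},\quad s=\frac a{1-a},\quad Q=(1-a)^2P.
\]
The power constraint becomes $Q$, and the channel becomes
\begin{equation}\label{ch}
Y_{k,t}=X_{k,t}+V_t+Z_{k,t},\qquad V_t=s\sum_{j=1}^KX_{j,t}.
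\end{equation}
Transmitter $k$ therefore learns $V_t+Z_{k,t}$ from its feedback. The channel matrix $\mathbf H=\mathbf I+s\mathbf 1\mathbf 1^{T}$ has eigenvalue $1+Ks$ along $\mathbf 1$ and eigenvalue $1$ on $\mathbf 1^\perp$. Define
\begin{align*}
\Lambda&=\|\mathbf H\|^2=\max\{1,(1+Ks)^2\},\\
\zeta&=\tfrac1{2K}\log\big(1+K(1+Ks)^2Q\big).
\end{align*}

\emph{Notations:} Logarithms are to base 2, and $h_0=\frac n2\log2\pi e$. We write $\{x\}$ for the fractional part of $x$ and $\lfloor x\rceil=\lfloor x+\frac12\rfloor$ for the nearest integer. Note that $|\lfloor x\rceil|\le2|x|$. For $\Delta>0$, let $[x]_\Delta=x-\Delta\lfloor x/\Delta\rceil$. For a random variable, $\|X\|_2=(\E X^2)^{1/2}$.

For a code of length $n$, let
\[
q=\frac1n\sum_t\E\Big(\frac1K\sum_jX_{j,t}\Big)^2,\quad
J_k=\frac{h(Y_k^n|W_k)-h_0}{n}.
\]
Here $q\in[0,Q]$ is the power spent coherently, and $J_k$ measures the interference at receiver $k$.

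{\bf Lemma 1:} Codes of rate $R$ with vanishing error probability satisfy, up to terms that vanish as $n\to\infty$,
\begin{align}
R&\le\tfrac12\log(1+Q-q)+\zeta,\label{coop}\\
R+\frac1K\sum_kJ_k&\le\tfrac12\log\big(1+Q-q+(1+Ks)^2q\big).\label{single}
\end{align}
\begin{IEEEproof}
The noiseless output vector has average energy $K(1+Ks)^2q$ along $\mathbf 1$ and at most $K(Q-q)$ on $\mathbf 1^\perp$. Fano's inequality gives $nKR\le h(\mathbf Y^n)-Kh_0+o(n)$. Apply the Gaussian entropy bound to both components. By concavity,
\[
\tfrac{K-1}{K}\log\big(1+\tfrac K{K-1}(Q-q)\big)\le\log(1+Q-q),
\]
which gives \eqref{coop}. Fano's inequality also gives $n(R+J_k)\le h(Y_k^n)-h_0+o(n)$. Averaging over $k$ and using the Gaussian bound gives \eqref{single}.
\end{IEEEproof}

The proof of \eqref{coop} allows joint encoding and joint decoding. Hence $\frac12\log(1+Q)+\zeta$ also bounds the per-user rate under full cooperation.

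\section{Coding Schemes for Many Users}
Both schemes are built on the update $X\mapsto(X-bY)/\beta$ of [1].

\subsection{The Linear Code}
We treat two real channel uses as one complex use, scaled so that the noise is $\mathcal{CN}(0,1)$ and the power constraint is $Q$. For $y>0$, set
\[
\beta=(1+y)^{-1/2},\quad b=\frac y{1+y},\quad\omega=e^{2\pi i/K}.
\]
\begin{itemize}
\item \emph{Encoding.} Transmitter $k$ maps its message to a point $X_{k,1}$ of a regular grid in the complex unit square. It then sends
\begin{equation}\label{lin}
X_{k,t+1}=\omega^k(X_{k,t}-bY_{k,t})/\beta.
\end{equation}
\item \emph{Decoding.} After $n$ complex uses, receiver $k$ chooses the grid point nearest to $b\sum_{t\le n}(\beta\omega^{-k})^{t-1}Y_{k,t}$.
\end{itemize}
Every transmitter forwards $V_t$ to its own receiver. Since $\sum_k\omega^k=0$, these forwarded copies cancel in $V_{t+1}$.

\subsection{The Modulo Code: Encoding}
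Let $s\ne0$ and $K\ge3$. Fix $\epsilon\in(0,\frac14)$ and $\Delta>0$, and set
\[
M=\mathrm{sgn}(s)\,\epsilon\sqrt Q,\qquad Q_0=(1-2\epsilon)^2Q.
\]
We describe an inner code of length $n$. Transmitter $k$ holds symbols $U_{k,1},\dots,U_{k,n}$ of an outer random codeword. All these symbols are independent $\mathcal N(0,Q_0)$ variables. The dithers and coin tosses below are independent of them, of the noise, and of each other. We denote this auxiliary randomness by $\Omega$. It is known to all nodes and will be fixed at the end.

Transmitter $k$ sends
\begin{equation}\label{enc}
X_{k,t}=\hat U_{k,t}-E_{k,t}+F_{k,t},
\end{equation}
with the following components.
\begin{itemize}
\item \emph{Pulses.} Let $T_t$ be uniform on $[0,\Delta)$, and let $F_{k,1}=0$. Set $F_{k,t+1}=M$ with probability
\[
\epsilon\,\{(V_t+Z_{k,t}+T_t)/\Delta\},
\]
and $F_{k,t+1}=0$ otherwise.
\item \emph{Plain mode.} Set $\hat U_{k,t}=U_{k,t}$ and $E_{k,t}=0$.
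\item \emph{Recursive mode} (for $1+Ks\ne0$). Let $N=\lceil\sqrt Q\rceil$ and $b=1/(1+Ks)$. Before transmission, set $\hat U_{k,n}=U_{k,n}$ and compute backward
\[
\hat U_{k,t}=U_{k,t}+\big[\hat U_{k,t+1}/N-U_{k,t}\big]_{|M|/N}.
\]
Let $(T'_{1,t},\dots,T'_{K,t})$ be uniform on the vectors of $(\mathbb R/M\mathbb Z)^K$ with zero sum. Its entries are uniform and pairwise independent. Set $E_{k,1}=0$ and
\[
E_{k,t+1}=\big[N(E_{k,t}+bY_{k,t})+T'_{k,t}\big]_{|M|}.
\]
\end{itemize}
In both modes, receiver $k$ can compute $E_{k,t}$, and
\begin{equation}\label{small}
|\hat U_{k,t}-U_{k,t}|\le\epsilon/2,\qquad|X_{k,t}-U_{k,t}|\le2\epsilon\sqrt Q.
\end{equation}
Thus the power constraint holds whenever the outer codeword has power at most $Q_0$.

\subsection{The Modulo Code: Decoding}
For $2\le t\le n-1$, receiver $k$ computes
\[
\Phi_t=\frac{\Delta}{\epsilon KsM}\,Y_{k,t+1}-T_t .
\]
The pulses add coherently, so $\Phi_t$ estimates $V_t$ modulo $\Delta$. The receiver then forms a statistic $\Psi_t$ for the outer decoder.
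\begin{itemize}
\item In plain mode, $\Psi_t=[Y_{k,t}-\Phi_t]_\Delta$.
\item In recursive mode, we take $\Delta=Ld$ and $d=sM/r$, where $L$ is a power of two and $r$ is a positive odd integer. Choose $0\le r'<L$ with $rr'\equiv1\pmod L$, and set
\begin{align*}
\hat V_t&=[\Phi_t]_d+sMr'\lfloor\Phi_t/d\rceil,\\
\Psi_t&=[Y_{k,t}+E_{k,t}-\hat V_t]_{LsM}.
\end{align*}
\end{itemize}

\section{Achievable Rates}
{\bf Theorem 1:} Let $|s|<\frac12$, and let $y_0>0$ solve
\begin{equation}\label{y0}
y_0(1+Ks^2y_0)=(1-2|s|)Q.
\end{equation}
The linear code achieves every rate below $R_{\rm lin}:=\frac12\log(1+y_0)$.
\begin{IEEEproof}
Take $0<y<y_0$ and put $x=1+y$. Apply the unitary Fourier transform across users. Mode $0$ has channel gain $1+Ks$, and the other modes have gain $1$. Multiplication by $\omega^k$ moves mode $\ell$ to mode $\ell+1$ modulo $K$.

Write the input as a part due to the messages plus an independent part due to the noise. The modes of the second part involve disjoint sets of transformed noise samples, so they are uncorrelated. Put $\eta=(1-Ksy)^2-1$. By \eqref{lin}, one step maps their variances $v_\ell$ to
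\begin{equation}\label{var}
v'_1=\frac{(1+\eta)v_0+y^2}{x},\quad v'_{\ell+1}=\frac{v_\ell+y^2}{x}\ \ (\ell\ne0).
\end{equation}
Since $|s|\le(K-1)/K$,
\[
|\eta|\le2K|s|y+K^2s^2y^2\le2|s|(x^K-1).
\]
So $\theta:=\eta/(x^K-1)$ satisfies $|\theta|\le2|s|<1$, and the power gain $(1+\eta)/x^K$ of a full cycle is less than one. Hence the message part decays geometrically, and the variances converge to the fixed point of \eqref{var}.

At the fixed point, one full cycle gives $(v_0-y)(x^K-1)=\eta v_0$, that is, $v_0=y/(1-\theta)$. Summing \eqref{var} gives $y\sum_\ell v_\ell=\eta v_0+Ky^2$. The limiting power of each user is therefore
\[
\frac1K\sum_\ell v_\ell=y+\frac{\eta}{K(1-\theta)}\le\frac{y(1+Ks^2y)}{1-2|s|}<Q.
\]

By \eqref{lin}, the decoder's statistic differs from $X_{k,1}$ by a term of modulus $\beta^n|X_{k,n+1}|$. A grid of about $2^{2nR}$ points has spacing of order $2^{-nR}$. By Chebyshev's inequality, the error probability vanishes if $R<\log(1/\beta)=\frac12\log x$.
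\end{IEEEproof}

The next three lemmas concern the modulo code. The first shows that the recursion keeps the interference close to a lattice.

{\bf Lemma 2:} In recursive mode, for $t\ge2$,
\[
V_t\in w_t+sM\mathbb Z,\qquad w_t:=-sNb\sum_jZ_{j,t-1}.
\]
\begin{IEEEproof}
Modulo $M$, we have $\hat U_{k,t+1}\equiv N\hat U_{k,t}$ and $F_{k,t+1}\equiv NF_{k,t}\equiv0$. Hence
\[
X_{k,t+1}\equiv N(X_{k,t}-bY_{k,t})-T'_{k,t}\pmod M.
\]
Sum over $k$. The dithers cancel, and $b\sum_kY_{k,t}=\sum_kX_{k,t}+b\sum_kZ_{k,t}$. Now multiply by $s$.
\end{IEEEproof}

{\bf Lemma 3:} In both modes, $\Phi_t\equiv V_t+e_1+e_2\pmod\Delta$, where
\begin{equation}\label{e2}
\|e_2\|_2\le\frac{\Delta}{\epsilon^2}\Big(\frac2{\sqrt K}+\frac{1+Q^{-1/2}}{K|s|}\Big).
\end{equation}
The law of $e_1$ depends only on $\Delta$. It satisfies $\E|e_1|\le1$, and $\E|e_1|^{1/2}\to0$ as $\Delta\to\infty$.
\begin{IEEEproof}
The variable $u=\Delta\{(V_t+T_t)/\Delta\}$ is uniform on $[0,\Delta)$. Given $(V_t,T_t)$, the pulses $F_{j,t+1}$ are independent with mean $\bar F=\epsilon M(u+e_1)/\Delta$, where
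\[
e_1=-\Delta\,\E_Z\lfloor(u+Z)/\Delta\rfloor,\qquad Z\sim\mathcal N(0,1).
\]
For fixed $z$, the variable $\lfloor(u+z)/\Delta\rfloor$ does not change sign and has mean $z/\Delta$. Thus $\E|e_1|\le\E|Z|\le1$.

If $u$ is at distance at least $\sqrt\Delta$ from both endpoints, then $|e_1|\le\E[(\Delta+|Z|);|Z|\ge\sqrt\Delta]$, which tends to zero. The other values of $u$ have probability at most $2/\sqrt\Delta$. By Cauchy--Schwarz, they contribute at most $(2/\sqrt\Delta)^{1/2}$ to $\E|e_1|^{1/2}$.

By \eqref{ch} and \eqref{enc}, the congruence holds with
\begin{multline*}
\frac{\epsilon KsM}{\Delta}e_2=s\sum_j(F_{j}-\bar F)+s\sum_j\hat U_{j}\\
-s\sum_jE_{j}+X_{k}+Z_{k},
\end{multline*}
where all signals are taken at time $t+1$. Each sum has uncorrelated terms of mean zero. For the first sum this was shown above. For the second, $\hat U_{j,t+1}$ is almost surely an odd function of $U_j^n$. For the third, the terms are zero or pairwise independent centered uniform variables. The three norms add up to at most $\sqrt K(\sqrt Q+2|M|)\le2\sqrt{KQ}$. Together with $\|X_k+Z_k\|_2\le\sqrt Q+1$, this proves \eqref{e2}.
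\end{IEEEproof}

{\bf Lemma 4:} For each $\delta\in(0,1)$ there is a constant $c_\delta$ with the following property. If $U\sim\mathcal N(0,Q_0)$ and $Z\sim\mathcal N(0,1)$ are independent, and $\xi$ has arbitrary dependence on them, then
\[
I(U;U+Z+\xi)\ge\tfrac12\log(1+Q_0)+\log(1-\delta)-c_\delta\E|\xi|^{1/2}.
\]
\begin{IEEEproof}
Let $\varphi$ be the standard normal density, and consider the density $f(x)=(1-\delta)\varphi(x)+\frac\delta4e^{-\sqrt{|x|}}$. The function $f(x)e^{\sqrt{|x|}}$ is at least $\delta/4$ and is H\"older continuous of order $\frac12$ on $\mathbb R$. Hence $|\log f(x)-\log f(x')|\le c_\delta|x-x'|^{1/2}$.

Put $g=Q_0/(1+Q_0)$, so that $Z'=(U-g(U+Z))/\sqrt g$ is standard normal. Given $U+Z+\xi=v$, use $g^{-1/2}f((u-gv)/\sqrt g)$ as a test density for $U$. The mutual information is then at least
\[
\tfrac12\log\big(2\pi e(1+Q_0)\big)+\E\log f(Z'-\sqrt g\,\xi).
\]
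Apply the H\"older bound and then $f\ge(1-\delta)\varphi$.
\end{IEEEproof}

{\bf Theorem 2:} Let $K\to\infty$, with $s$ bounded and $1+Q=o(K^2s^2)$. Then
\[
\Cs\ge\tfrac12\log(1+Q)-o(1).
\]
\begin{IEEEproof}
It suffices to prove the claim along some further subsequence of any given subsequence. It is trivial if $Q\to0$. We may therefore assume that $\inf Q>0$, and that either $Q/K\to0$ or $\inf Q/K>0$.

We first let $K\to\infty$ with $\epsilon$ fixed, and then let $\epsilon\to0$. A nonnegative quantity is called \emph{negligible} if its upper limit in $K$ tends to zero with $\epsilon$. All estimates are uniform in $k$, $t$, and $n$. We drop these indices and write $e_*=e_1+e_2$.

\emph{Case 1: $Q/K\to0$.} Use plain mode with $\Delta=\sqrt{1+Q}/\epsilon$. Then $\Delta=o(\sqrt K)$ and $\Delta=o(K|s|)$, so $\|e_2\|_2\to0$ by \eqref{e2}. By Lemma 3,
\[
\Psi=U+F+Z-e_*-\Delta j',
\]
where $j'=\lfloor(U+F+Z-e_*)/\Delta\rceil$. Thus
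\[
\E|j'|\le2(\sqrt Q+2+o(1))/\Delta\le6\epsilon+o(1).
\]
In this case we put $j=0$.

\emph{Case 2: $\inf Q/K>0$.} The hypothesis now gives $|s|\sqrt K\to\infty$. Use recursive mode. Let $r$ be the largest odd integer not exceeding $\epsilon^2|s|\sqrt K$. Let $L\ge1$ be the least power of two with $LsM\ge\sqrt{1+Q}/\epsilon$. Then
\[
d\sim\frac1\epsilon\sqrt{Q/K},\quad\|w\|_2\sim\sqrt{Q/K},\quad L=O(1/|s|).
\]
Hence $\Delta=Ld=o(\sqrt K)$, and again $\|e_2\|_2\to0$. Also, $1/d$ and $1/\Delta$ are negligible.

By Lemmas 2 and 3, there are integers $\nu,\nu'$ with
\[
V=w+rd\nu,\qquad\Phi=w+e_*+rd\nu+Ld\nu'.
\]
Put $j=\lfloor(w+e_*)/d\rceil$. Then $[\Phi]_d=w+e_*-dj$ and $\lfloor\Phi/d\rceil=r\nu+j+L\nu'$. Since $rd=sM$ and $rr'\equiv1\pmod L$,
\[
\hat V\equiv V+e_*+(sMr'-d)j\pmod{LsM}.
\]
It follows that
\[
\Psi=\hat U+F+Z-e_*-(sMr'-d)j-LsMj',
\]
where $j'$ is the nearest integer to the sum of the first five terms divided by $LsM$. As $|sMr'-d|\le LsM$,
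\begin{align*}
\E|j|&\le2\epsilon+2/d+o(1),\\
\E|j'|&\le6\epsilon+2\E|j|+o(1).
\end{align*}

\emph{The rate.} In both cases, $\E|j|$ and $\E|j'|$ are negligible, and $\mathbb P(F\ne0)\le\epsilon$. The entropy of an integer variable tends to zero with its first absolute moment, by comparison with a two-sided geometric law. Hence $H(F,j,j')$ is negligible.

The tuple $(\Psi,F,j,j')$ determines $U+Z+\xi$, where $\xi=\hat U-U-e_*$. By \eqref{small} and Lemma 3, $\E|\xi|^{1/2}$ is negligible. We have
\[
I(U;\Psi)\ge I(U;U+Z+\xi)-H(F,j,j').
\]
Now use Lemma 4 with arbitrarily small $\delta$, and note that $1+Q_0\ge(1-2\epsilon)^2(1+Q)$. This shows that $I(U;\Psi)$ is at least $\frac12\log(1+Q)$ minus a negligible quantity. Since the $U_{k,t}$ are independent,
\[
I(U_k^n;Y_k^n,\Omega)\ge\sum_{t=2}^{n-1}I(U_{k,t};\Psi_t).
\]

Repeat the inner code independently, with independent Gaussian outer codebooks. Each user then sees a memoryless channel from $U_k^n$ to $(Y_k^n,\Omega)$. The random coding theorem achieves every rate below $\frac1nI(U_k^n;Y_k^n,\Omega)$ for all users simultaneously. Averaging gives fixed codebooks and fixed values of $\Omega$ with small total error probability. The power constraint is preserved because \eqref{small} holds for every realization. Letting $n\to\infty$ for each $K$ removes the two unused symbols.
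\end{IEEEproof}

\section{Outer Bounds and Capacity Results}
{\bf Theorem 3:} For all $K\ge2$, $a\ne1$, and $P>0$, the number $y=2^{2\Cs}-1$ satisfies
\begin{equation}\label{epi}
(1+y)\Big(1+\frac{(K-1)s^2}{\Lambda}\,y\Big)\le1+\Lambda Q.
\end{equation}
\begin{IEEEproof}
Consider codes of rate $R$ with vanishing error probability. Let $\mathbf A=(\Lambda\mathbf I-\mathbf H^2)^{1/2}$. For the analysis only, introduce the output $\mathbf Y'_t=\mathbf A\mathbf X_t+\mathbf Z'_t$ with fresh standard Gaussian noise. Put $\mathcal G_t=(\mathbf Y^{t-1},(\mathbf Y')^{t-1})$ and
\[
\mathbf \Xi_t=(\mathbf H\mathbf Y_t+\mathbf A\mathbf Y'_t)/\sqrt\Lambda=\sqrt\Lambda\,\mathbf X_t+\mathbf Z''_t.
\]
The noise $\mathbf Z''_t$ is standard Gaussian, because $\mathbf H^2+\mathbf A^2=\Lambda\mathbf I$. As a function of the input $\mathbf x$, the likelihood of $(\mathbf Y_t,\mathbf Y'_t)$ is proportional to
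\[
\prod_j\exp\big(\sqrt\Lambda\,x_j\Xi_{j,t}-\Lambda x_j^2/2\big).
\]
Given $\mathcal G_t$, the input $X_{j,t}$ depends only on $W_j$. By induction, the messages are independent given $\mathcal G_t$, and the posterior of $W_j$ is updated through $\Xi_{j,t}$ alone. Define
\[
\rho_{j,t}(g)=h(\Xi_{j,t}|\mathcal G_t=g)-\tfrac12\log2\pi e .
\]
The chain rule and Fano's inequality give
\begin{equation}\label{rho}
\sum_t\E\rho_{j,t}(\mathcal G_t)=I(W_j;\mathcal G_{n+1})\ge nR-o(n).
\end{equation}

Put $\mu=(K-1)s^2/\Lambda$. Then $\mu\le1$, since $\Lambda$ is at least the squared norm of a column of $\mathbf H$. By conditioning and conditional independence,
\[
h(Y_{k,t}|W_k,Y_k^{t-1})\ge h\Big(s\sum_{j\ne k}X_{j,t}+Z_{k,t}\,\Big|\,\mathcal G_t\Big).
\]
Given $\mathcal G_t=g$, the variable on the right has the law of $s\Lambda^{-1/2}\sum_{j\ne k}\Xi_{j,t}$ plus independent Gaussian noise of variance $1-\mu$. All summands are conditionally independent. By the entropy power inequality, its entropy exceeds $\frac12\log2\pi e$ by at least
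\[
\frac12\log\Big(1-\mu+\frac{s^2}\Lambda\sum_{j\ne k}2^{2\rho_{j,t}(g)}\Big).
\]
This expression is jointly convex and nondecreasing in the $\rho_{j,t}(g)$. Jensen's inequality over $g$ and $t$, with \eqref{rho}, yields
\[
J_k\ge\tfrac12\log\big(1+\mu(2^{2R}-1)\big)-o(1).
\]
Substitute this in \eqref{single}, whose right side is at most $\frac12\log(1+\Lambda Q)$, and let $R\to\Cs$.
\end{IEEEproof}

{\bf Corollary 1:} If $-1<a<\frac13$, then for all $K\ge2$ and $P>0$,
\begin{equation}\label{gap}
0\le\Cs-R_{\rm lin}\le\frac14\log\frac K{K-1}+\frac12\log\frac{\Lambda}{1-2|s|}.
\end{equation}
If $K\to\infty$ and $Ka\to\kappa\in[-2,0]$, then \eqref{main1} holds uniformly in $P$, and the linear code attains it.
\begin{IEEEproof}
The condition on $a$ is equivalent to $|s|<\frac12$. Let $\gamma=\Lambda\sqrt{K/(K-1)}/(1-2|s|)\ge1$. By \eqref{y0},
\[
\gamma y_0+\frac{(K-1)s^2}\Lambda(\gamma y_0)^2\ge\frac{\Lambda y_0(1+Ks^2y_0)}{1-2|s|}=\Lambda Q.
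\]
On the other hand, \eqref{epi} implies $y+(K-1)s^2y^2/\Lambda\le\Lambda Q$. Thus $y\le\gamma y_0$, which proves \eqref{gap}.

If $Ka\to\kappa\in[-2,0]$, then $s\to0$ and $\Lambda\to1$, so $\gamma\to1$. The positive root of $y+Ka^2y^2=P$ is $y_*=2P/(1+\sqrt{1+4Ka^2P})$. The coefficients of this equation differ from those of \eqref{y0} by factors $1+o(1)$ that do not depend on $P$. The same scaling comparison gives $y_0/y_*\to1$ uniformly in $P$.
\end{IEEEproof}

\emph{Remark 1:} Corollary 1 is also informative for fixed $K$. Let ${\rm SNR}=P\to\infty$ and ${\rm INR}=a^2P={\rm SNR}^\alpha$, with $0<\alpha<1$. Up to $o(1)$, the capacity lies between
\[
\frac14\log\frac{{\rm SNR}^2}{K\,{\rm INR}}\quad\mbox{and}\quad\frac14\log\frac{{\rm SNR}^2}{(K-1)\,{\rm INR}}.
\]

When $\Lambda$ is large, Theorem 3 is too weak to show that the condition in Theorem 2 is needed. For that purpose we use a bound on whole output sequences.

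{\bf Lemma 5:} Let $A_1,\dots,A_\sigma$, $\sigma\ge2$, be possibly dependent random vectors in $\mathbb R^n$. Whenever the entropies are finite,
\begin{multline*}
h(A_1,\dots,A_\sigma)\le\Big(1-\frac1\sigma\Big)\sum_jh(A_j)\\
+h\Big(\sum_jA_j\Big)+\frac n2\log\frac e\sigma.
\end{multline*}
\begin{IEEEproof}
This is an instance of the duality in [16]. Put $p=\sigma/(\sigma-1)$. The sharp Young inequality [14], [15] states that, for functions on $\mathbb R^n$,
\[
\|g_1*\cdots*g_\sigma\|_{L^\infty}\le(p^{\sigma-1}/\sigma)^{n/2}\prod_j\|g_j\|_{L^p}.
\]
Here $p^{\sigma-1}\le e$. Let $f_j$ be the density of $A_j$, and let $f_0$ be that of $\sum_jA_j$. Taking $g_j=f_j^{1/p}$ shows that $f_0(\sum_jx_j)\prod_jf_j(x_j)^{1/p}$ has integral at most $(e/\sigma)^{n/2}$. Normalize this function and use the nonnegativity of relative entropy.
\end{IEEEproof}

{\bf Theorem 4:} Let $K\ge5$, $a\notin\{0,1\}$, and $v=1+3/(Ka^2)$. There is a $q\in[0,Q]$ such that
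\begin{align}
\Cs&\le\tfrac12\log(1+Q-q)+\zeta,\label{t4a}\\
2^{6\Cs}&\le2e^2v\,(Q+2Kv)\big(1+Q+(1+Ks)^2q\big).\label{t4b}
\end{align}
\begin{IEEEproof}
Consider codes of rate $R$ with vanishing error probability, and fix $k$. We will show that
\begin{equation}\label{Jbound}
2R\le J_k+\tfrac12\log\big(2e^2v(Q+2Kv)\big)+o(1).
\end{equation}
Averaging over $k$ and using Lemma 1 then proves the theorem, after passing to subsequences on which $q$ converges and letting $R\to\Cs$.

Partition the users into a set $\mathcal T\ni k$ of size $\tau=\lfloor K/2\rfloor$, a set $\mathcal S$ of size $\sigma=K-\tau-1$, and one further user $i$. Then $2\le\sigma\le\tau\le2\sigma$ and $\tau\ge K/3$. Define
\[
B=(W_{\mathcal T},Y_{\mathcal T}^n),\quad\bar Z_t=\frac1\tau\sum_{j\in\mathcal T}Z_{j,t},\quad G_t=V_t+\bar Z_t.
\]
The variable $B$ determines $X_{\mathcal T}^n$ and $G^n$. We bound $h(Y_{\mathcal S}^n,Y_i^n|B)$ from both sides.

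\emph{Lower bound.} An orthogonal transform maps $Y_{\mathcal T,t}-X_{\mathcal T,t}$ to $\sqrt\tau G_t$ and $\tau-1$ standard normal variables. The latter are independent of $G_t$, the messages, and the past outputs. In particular, $Y_{k,t}-X_{k,t}$ equals $G_t$ plus independent noise. Therefore
\[
h(G_t|W_{\mathcal T},Y_{\mathcal T}^{t-1})\le h(Y_{k,t}|W_k,Y_k^{t-1}),
\]
and summing over $t$ gives
\[
h(Y_{\mathcal T}^n|W_{\mathcal T})\le\tau h_0+nJ_k+\tfrac n2\log\tau.
\]
By Fano's inequality, $h(\mathbf Y^n|W_{\mathcal T})\ge(\sigma+1)nR+Kh_0-o(n)$. Subtracting, we obtain
\begin{multline}\label{low}
h(Y_{\mathcal S}^n,Y_i^n|B)\ge(\sigma+1)(nR+h_0)\\
-nJ_k-\tfrac n2\log\tau-o(n).
\end{multline}

\emph{Upper bound for user $i$.} Since $1+1/s=1/a$,
\[
Y_{i,t}=G_t/a-\sum_{j\ne i}X_{j,t}+Z_{i,t}-\bar Z_t/a.
\]
The first two terms are determined by $(B,W_{\mathcal S},Y^n_{\mathcal S})$. The remainder has variance at most $v$. Also $H(W_{\mathcal S}|Y_{\mathcal S}^n)=o(n)$. Hence
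\begin{equation}\label{up1}
h(Y_i^n|Y_{\mathcal S}^n,B)\le h_0+\tfrac n2\log v+o(n).
\end{equation}

\emph{Upper bound for $\mathcal S$.} For $j\in\mathcal S$, put $A_j=Y_j^n-G^n$, so that $A_{j,t}=X_{j,t}+Z_{j,t}-\bar Z_t$. The input $X_{j,t}$ is determined by $(W_j,B,A_j^{t-1})$. Thus
\begin{align*}
h(A_j|B)&\le H(W_j)+\sum_th(Z_{j,t}-\bar Z_t)\\
&=nR+h_0+\tfrac n2\log(1+1/\tau)+o(n).
\end{align*}
Next, the sum of all $K$ inputs is $(G_t-\bar Z_t)/s$. Up to a function of $B$, the sum $\sum_{j\in\mathcal S}A_{j,t}$ therefore equals
\[
-X_{i,t}+\sum_{j\in\mathcal S}Z_{j,t}-(\sigma-1+1/a)\bar Z_t.
\]
The three terms are independent. The time average of the second moment is at most $Q+3\sigma+2(v-1)\le Q+2Kv$. Apply Lemma 5 conditionally on $B$, and use $(1+1/\tau)^{\sigma-1}\le e$. This gives
\begin{multline}\label{up2}
h(Y_{\mathcal S}^n|B)\le(\sigma-1)(nR+h_0)+h_0\\
+\frac n2\log\frac{e^2(Q+2Kv)}\sigma+o(n).
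\end{multline}
Compare \eqref{low} with the sum of \eqref{up1} and \eqref{up2}. The terms in $h_0$ cancel, and $\tau/\sigma\le2$. This proves \eqref{Jbound}.
\end{IEEEproof}

{\bf Corollary 2:} Let $K\to\infty$, with $a$ and $P$ depending on $K$. Assume that $\inf Ka^2>0$ and $\inf|1-a|>0$. Then \eqref{main2} holds if and only if $(1-a)^4P=o(K^2a^2)$.
\begin{IEEEproof}
The assumptions imply that $s$ and $v$ are bounded and that $\inf Ks^2>0$. The stated condition is $Q=o(K^2s^2)$. If it holds, then $\zeta\to0$, and Theorem 2 with \eqref{coop} gives \eqref{main2}.

Conversely, suppose that \eqref{main2} holds and that $Q/(K^2s^2)$ is bounded away from zero along a subsequence. There $K=O(Q)$ and $(1+Ks)^2=O(K^2s^2)$. So \eqref{t4b} gives $Q^2=O(Q+K^2s^2q)$. As $Q\to\infty$,
\begin{equation}\label{contra}
Q^2=O(K^2s^2q).
\end{equation}
Since $q\le Q$, this implies $Q=O(K^2)$ and hence $\zeta\to0$. Now \eqref{main2} and \eqref{t4a} force $q=o(Q)$. Then \eqref{contra} gives $Q=o(K^2s^2)$, a contradiction.
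\end{IEEEproof}

{\bf Corollary 3:} For every fixed $P>0$,
\[
\lim_{K\to\infty}\Cs=\tfrac12\log\big(1+(1-a)^2P\big),
\]
uniformly over $a$ in any bounded interval. The value $a=1$ is allowed.
\begin{IEEEproof}
In the original units, the proof of \eqref{coop} applies to every $a$, with
\[
\zeta=\tfrac1{2K}\log\big(1+K(1+(K-1)a)^2P\big).
\]
This tends to zero uniformly, which proves the upper bound.

For the lower bound, take any bounded sequence $a_K$. Pass to a subsequence on which $a_K$ converges and $K|a_K|$ is either bounded or tends to infinity. If $a_K\to1$, there is nothing to prove. If $K|a_K|$ is bounded, then $a_K\to0$ and $Ka_K^2P\to0$, so treating interference as noise suffices. In the remaining case, Theorem 2 applies.
\end{IEEEproof}

\emph{Remark 2:} The total interference power alone does not determine the loss caused by interference. Keep $Ka^2P=\Gamma>0$ fixed and let $K\to\infty$. If $P$ is fixed, Corollary 3 shows that the loss from $\frac12\log(1+P)$ vanishes. If $P/K\to\infty$, then $Ka\to0$, and Corollary 1 shows that the loss tends to $\frac12\log\frac{1+\sqrt{1+4\Gamma}}2$.

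\section{Numerical Evaluation}
The table evaluates Theorems 1 and 3 for $K=100$ and $a=-0.01$, in bits per real channel use. It also lists the rate $\frac12\log(1+P/(1+(K-1)a^2P))$ obtained by treating interference as noise (TIN).
\begin{center}
\begin{tabular}{c|ccc}
$P$&TIN&Theorem 1&Theorem 3\\\hline
$10^2$&2.840&2.990&2.999\\
$10^4$&3.329&4.954&4.965\\
$10^6$&3.336&6.647&6.658
\end{tabular}
\end{center}
For this channel, \eqref{gap} places the linear code within $0.019$ bit per user of capacity at every power.

\section{Conclusion}
We determined the symmetric feedback capacity up to a vanishing per-user term in two many-user regimes. When $Ka\to\kappa\in[-2,0]$, the linear recursion of Truong and Yamamoto is asymptotically optimal at every power. When $Ka^2$ and $|1-a|$ are bounded away from zero, the capacity is $\frac12\log(1+(1-a)^2P)+o(1)$ exactly when $(1-a)^4P=o(K^2a^2)$, and the modulo code attains it. Our bounds do not meet when $(1-a)^4P$ is comparable to $K^2a^2$ or larger. For fixed $K$, they leave a gap of $\frac14\log\frac K{K-1}$ in the limit of Remark 1.

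\end{document}
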